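# Identification and Estimation of Additive Boundaries Under Input-Dependent Efficiency of Finite Rank

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Quantile estimation of an additive production boundary rests on the assumption that some quantile of efficiency does not vary with the inputs. We ask how much of this assumption is needed. Suppose the inputs fill a box, the boundary components have continuous positive derivatives, and the log efficiency quantile has finite partition rank. We show that one conditional quantile of output then identifies the boundary up to scale if there are at least three inputs. With two inputs, it leaves exactly a one-parameter family of shapes. For three or more inputs we study two nonparametric efficiency models: sufficiently smooth lower-order interactions, and exponential scaling in at least two inputs. Under standard regularity conditions, a shape constrained estimator recovers the shape at the univariate uniform rate, which is minimax optimal in both models. In the scaling model, the same quantile also yields the location of the boundary, without using extreme observations.

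**KEYWORDS:** Identification; Minimax rate; Partition rank; Quantile regression; Scaling property

## 1. Introduction

Boundary estimation is often formulated through independent observations from

$$Y_i=g(\mathbf X_i)R_i,\qquad \mathbf X_i\in[0,1]^d,\quad 0<R_i\le 1, \tag{1}$$

where $g$ is the boundary and $R_i$ is unobserved efficiency. Envelopment estimators, such as those of Korostelev, Simar, and Tsybakov (1995) and Daouia, Noh, and Park (2016), need nearly efficient units at all input levels and are sensitive to outliers. Martins-Filho and Yao (2007) instead estimated the shape of $g$ from the bulk of the data and its location from the extremes. Wang, Xue, and Yang (2020) combined this idea with an additive $g$, and Fang, Xue, Martins-Filho, and Yang (2020) made it robust through quantile regression. Fang et al. assume that the quantile $Q_\tau(R\mid\mathbf X)$ is constant, and they point out that their separation of shape from location depends on this.

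Existing treatments of varying efficiency use other restrictions. Simar, Lovell, and Vanden Eeckaut (1994) took both the boundary and the scale of inefficiency to be parametric. Tran and Tsionas (2009) and Parmeter, Wang, and Kumbhakar (2017) allowed nonparametric mean inefficiency, with a parametric boundary and with determinants of inefficiency separate from the inputs. Simar, Van Keilegom, and Zelenyuk (2017) allowed the variables to overlap, and recovered the boundary by specifying a family of inefficiency distributions. Ben-Moshe and Genesove (2026) allowed arbitrary dependence, provided that nearly efficient units exist at every input level.

In this article, we ask whether additivity itself can separate the boundary from efficiency that depends on all the inputs. Additivity was adopted to avoid the curse of dimensionality, but it also forces $\log g$ to have interactions of a rigid form. For smooth boundaries with positive slopes and $d\ge3$, we prove that the shape is identified whenever $\log Q_\tau(R\mid\mathbf X)$ is a finite sum of products of functions of disjoint groups of inputs. The number of terms, the groups and the functions are all unknown, and the functions need not be smooth. For $d=2$ identification fails, even under monotonicity and concavity.

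For $d\ge3$ and two smooth efficiency models, we then estimate a shape of smoothness $\beta\ge2$ at the minimax uniform rate $(\log n/n)^{\beta/(2\beta+1)}$, under standard density conditions. The first model includes a constant efficiency quantile, for which the bound of Fang et al. is at best $(\log n/n)^{\beta/(2\beta+2)}$. In the second, the log scale of inefficiency is additive and varies with at least two inputs. If its smoothness exceeds one, a central quantile estimates the location of the boundary at the root-$n$ rate.

Section 2 presents the model and the identification results. Section 3 gives the estimator and its asymptotic properties, Section 4 considers multiplicative boundaries, and Section 5 concludes. Lemmas and proofs follow in the supplementary materials.

## 2. Additive Boundary Model

Let $g(\mathbf x)=g_0+\sum_{l=1}^d g_l(x_l)$ be positive, with $\int_0^1 g_l=0$. We call $g_0$ the *location* and $s=g/g_0=1+\sum_l s_l$ the *shape*. With $\mu=\log g_0$ and $\eta(\mathbf x)=\log Q_\tau(R\mid \mathbf X=\mathbf x)$,

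$$\ell(\mathbf x):=Q_\tau(\log Y\mid\mathbf X=\mathbf x)=\log s(\mathbf x)+\mu+\eta(\mathbf x). \tag{2}$$

We assume that $\mathbf X$ has a positive density on the cube, so that $\ell$ is identified almost everywhere. Throughout, $\|\cdot\|$ is the Lebesgue $L_2$ norm.

Call a function *split* if it equals $a(\mathbf x_J)b(\mathbf x_{J^c})$ for a nonempty proper subset $J$ of the inputs. The *partition rank* of a function is the least number of split functions that sum to it (Naslund 2020). We shorten this to *rank*. The functions of finite rank form a vector space containing:

- every function that omits at least one input;
- all polynomials, tensor-product splines and regression trees;
- every function $\exp\{\sum_l\xi_l(x_l)\}$.

The last case arises from the scaling property $R=\exp\{-\sigma(\mathbf X)U\}$, with $U\ge0$ independent of $\mathbf X$ and $\log\sigma$ additive. Its usual parametric version takes $\log\sigma$ to be linear (Caudill, Ford, and Gropper 1995; Alvarez et al. 2006).

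If $(g,\eta)$ and $(\tilde g,\tilde\eta)$ produce the same $\ell$, and $\eta,\tilde\eta$ have finite rank, then so does $\log\tilde g-\log g$. The first theorem describes all such pairs of boundaries.

**Theorem 1.** *Let $g$ and $\tilde g$ be positive additive functions with continuously differentiable components, and let $g_l'>0$ on $[0,1]$ for every $l$.*

*(a) If $d\ge3$, then $\log\tilde g-\log g$ has finite rank if and only if $\tilde g=cg$ for a constant $c$.*

*(b) If $d=2$, write $g=u(x_1)+w(x_2)$. Then $\log\tilde g-\log g$ has finite rank if and only if $\tilde g=cg$ or, for real constants $c$ and $t$,*

$$\tilde g=c\Big(\frac1{t-w}-\frac1{t+u}\Big)=\frac{c\,g}{(t+u)(t-w)}. \tag{3}$$

Shape constraints do not in general remove the ambiguity in (b). With $c=t^2$ and $t\to\infty$, the functions (3) converge to $g$ together with their derivatives. Thus, if $g$ has continuous negative second derivatives, they are increasing and concave for large $t$. Part (b) resembles the theorem that the disk is the only planar domain whose Neumann–Poincaré operator has finite rank (Shapiro 1992).

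A special case explains the role of the third input. Suppose that all functions are smooth and that $\eta$ has no $d$-way interaction. Then $\partial_1\cdots\partial_d\ell=\pm(d-1)!\,g^{-d}\prod_l g_l'$. For distinct $j,k,l$, it follows that

$$D_{jk}:=\partial_j\partial_k\log|\partial_1\cdots\partial_d\ell|=\frac{d\,g_j'g_k'}{g^2},\qquad \partial_j\log g=\Big(\frac{D_{jk}D_{jl}}{d\,D_{kl}}\Big)^{1/2}.$$

This is the algebra of the three-indicator rule in factor analysis (Anderson and Rubin 1956).

The formula uses $d+2$ derivatives, which suggests an ill-posed problem. The next theorem shows that no derivatives are in fact lost. Fix $L>1$. Let $\mathcal H^t$ be the Hölder ball of smoothness $t$ and radius $L$, where for integer $t$ the derivatives of order $t-1$ are Lipschitz. For $\beta\ge2$, let $\mathcal S$ be the set of shapes with

$$s\ge 1/L,\qquad s_l'\ge1/L,\qquad s_l\in\mathcal H^\beta\quad(l=1,\dots,d).$$

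Let $\mathcal A$ be the space of additive $L_2$ functions with integral zero. Let $\mathcal R_r$ consist of the functions

$$\sum_{l=1}^d\nu_l(\mathbf x_{-l})+\sum_{j=1}^r\prod_{l=1}^d\sigma_{jl}(x_l),$$

where $\mathbf x_{-l}$ omits $x_l$, and the $\nu_l$ and $\sigma_{jl}$ are arbitrary bounded Borel functions.

**Theorem 2.** *Let $d\ge3$. There is a constant $C=C(d,r,\beta,L)$ such that, for all $s,\tilde s\in\mathcal S$, $\delta\in\mathcal A$ and $\zeta\in\mathcal R_r$,*

$$\|\tilde s-s\|\le C\,\|\log\tilde s-\log s-\zeta\|, \tag{4}$$

$$\|\delta\|\le C\,\|\delta/s-\zeta\|. \tag{5}$$

Inequality (4), applied with $2r$, also bounds the effect of misspecified efficiency. Two shapes in $\mathcal S$ that explain the same $\ell$, each with $\eta$ within $\epsilon$ of $\mathcal R_r$, differ by $O(\epsilon)$ in $L_2$. Inequality (5) cannot be extended to all split functions: take $\delta=\delta_1(x_1)$ concentrated near a point $a$, and $\zeta=\delta_1(x_1)/s(a,\mathbf x_{-1})$.

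For estimation we consider two models.

**Model I (lower-order interactions).** For some $1\le k\le d-1$, $\eta=\sum_{|J|=k}\eta_J(\mathbf x_J)$, with $\eta_J\in\mathcal H^\gamma$ and $\gamma\ge k$.

**Model II (exponential scaling).** $\eta=-e^{\xi}$, with $\xi=\sum_l\xi_l(x_l)$, $\xi_l\in\mathcal H^\gamma$ and $\gamma\ge1$. At least two of the $\xi_l$ have variance at least $1/L$ under Lebesgue measure. In this model we set $k=1$.

## 3. Methodology and Theory

### 3.1. Methodology

The estimator combines a pilot fit, a Newton step (Bickel 1975) with the Hessian estimate of Powell (1991), and a final smoothing step in the spirit of Horowitz and Lee (2005). Split the sample into parts $I_1,I_2,I_3$ of sizes $n_1,n_2,n_3\ge\lfloor n/3\rfloor$. Put $Z_i=\log Y_i$ and

$$\alpha=\min(\beta,\gamma/k),\qquad \epsilon_n=n^{-\alpha/(2\alpha+1)},\qquad p=\lceil\max(\beta,\gamma)\rceil .$$

Let $V_j(M)$ be the space of sums of functions of $j$ inputs, each a piecewise polynomial of coordinate degree $p$ on the grid of mesh $1/M$. Write $V_j=V_j(\lceil n^{1/(2j)}\rceil)$.

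*Step 1.* Consider the functions (2) with $s\in\mathcal S$, $|\mu|\le L$ and $\eta$ in the chosen model. Let $\mathcal F_n$ be a smallest subset that is an $\epsilon_n$-net in the uniform norm. Let $\tilde\ell=\log\tilde s+\tilde\mu+\tilde\eta$ minimize $\sum_{i\in I_1}\rho_\tau(Z_i-f(\mathbf X_i))$ over $f\in\mathcal F_n$, where $\rho_\tau(t)=t\{\tau-I(t<0)\}$.

*Step 2.* In Model I, let $W=V_k$. In Model II, let $W=\{m+e^{\tilde\xi}h: m\in\mathbb R,\ h\in V_1\}$. Let $\mathbf B$ be an $L_2$-orthonormal basis of

$$V=\{\delta/\tilde s+\zeta:\ \delta\in V_1\cap\mathcal A,\ \zeta\in W\}.$$

We show below that each $v\in V$ determines its part $\delta=\delta[v]$ and, in Model II, its part $m=m[v]$. With $b=n^{-1/6}$, define

$$\hat\Gamma=\frac1{2bn_2}\sum_{i\in I_2}\mathbf B(\mathbf X_i)\mathbf B(\mathbf X_i)^T I\{|Z_i-\tilde\ell(\mathbf X_i)|\le b\},$$

$$\mathbf T=\frac1{n_3}\sum_{i\in I_3}\mathbf B(\mathbf X_i)\big[\tau-I\{Z_i\le\tilde\ell(\mathbf X_i)\}\big].$$

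Set $\hat\theta=\hat\Gamma^{-1}\mathbf T$, or zero if $\hat\Gamma$ is singular. Put $\hat v=\mathbf B^T\hat\theta$ and $\check s=\tilde s+\delta[\hat v]$.

*Step 3.* Let $\bar s_l$ be the $L_2$ projection of $\check s_l$ on the piecewise polynomials of degree $p$ with $N=\lceil(n/\log n)^{1/(2\beta+1)}\rceil$ equal pieces. Let $\hat s$ be a member of $\mathcal S$ nearest to $1+\sum_l\bar s_l$ in the uniform norm. If the boundary is known to be concave, use only the concave members of $\mathcal S$. Finally, set $\hat g=\hat g_0\hat s$, where

$$\hat g_0=\max_{i\le n}\frac{Y_i}{\hat s(\mathbf X_i)}\ \text{ in Model I},\qquad \hat g_0=\exp(\tilde\mu+m[\hat v])\ \text{ in Model II}.$$

The first formula follows Martins-Filho and Yao (2007). For the second, define $\mathbf q$ by $m[\mathbf B^T\theta]=\mathbf q^T\theta$, and put

$$\hat\sigma^2=\tau(1-\tau)\,n_3^{-2}\sum_{i\in I_3}\{\mathbf q^T\hat\Gamma^{-1}\mathbf B(\mathbf X_i)\}^2 .$$

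### 3.2. Asymptotic Properties

Let $\varphi_n=(\log n/n)^{\beta/(2\beta+1)}$. We use the following assumptions.

**A1** The pairs $(\mathbf X_i,R_i)$ are iid, and the density $f_X$ takes values in $[1/L,L]$ on $[0,1]^d$.

**A2** The conditional distribution function $F(t\mid\mathbf x)$ of $\log R-\eta(\mathbf X)$ satisfies $F(0\mid\mathbf x)=\tau$. On $[-1/L,1/L]$ it has a derivative $f(t\mid\mathbf x)\in[1/L,L]$ that is $L$-Lipschitz in $t$.

**A3** $s\in\mathcal S$ and $|\mu|\le L$.

**A4** The function $\eta$ follows the model, I or II, used by the estimator.

**A5** $R\le1$ and $\Pr(R>1-t)\ge t^2/L$ for $0<t<1$.

Neither density needs to be smooth in $\mathbf x$, and no moments are required. Assumption A5 concerns only the marginal law of $R$, so efficient units may be absent from much of the input space. It is used only for the location in Model I. The other conclusions of the next theorem do not require $R\le1$.

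**Theorem 3.** *Let $d\ge3$ and suppose A1–A4 hold. There is a constant $C=C(d,k,\beta,\gamma,\tau,L)$ such that the following bounds hold with probability tending to one, uniformly over the distributions allowed.*

*(a) In both models, $\|\hat s-s\|_\infty\le C\varphi_n$.*

*(b) In Model I under A5, $\|\hat g-g\|_\infty\le C\varphi_n$.*

*(c) In Model II, $|\hat g_0-g_0|\le C\sqrt{\log n/n}$ and $\|\hat g-g\|_\infty\le C\varphi_n$.*

*If moreover $\gamma>1$ in Model II, then $\hat\sigma$ is of exact order $n^{-1/2}$ in probability, and $(\log\hat g_0-\log g_0)/\hat\sigma\to N(0,1)$ in distribution.*

Integrating out the other inputs gives the bound in (a) for each component. The rate depends neither on $d$ nor on $\eta$, although $\eta$ may be rougher than $g$ and may involve functions of $d-1$ inputs.

Part (c) gives a robust estimator of location. Suppose the scaling property holds and that, with unknown probability $\pi<1-\tau$ independently of $(\mathbf X,U)$, the output is replaced by an arbitrary value above the boundary. Then $\eta=\sigma(\mathbf x)Q_{\tau/(1-\pi)}(-U)$, which still has the form of Model II. If A2 holds at this quantile, the theorem applies without deleting any outliers.

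**Theorem 4.** *Let $d\ge3$ and let $L$ be sufficiently large. In either model there is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{s^*}\ \sup\ \Pr(\|s^*-s\|_\infty\ge c\varphi_n)\ge\tfrac12,$$

*where the infimum is over all estimators and the supremum is over the distributions satisfying A1–A5. The same holds for estimating $g$, and both statements remain true under concavity.*

Hence the rate $\varphi_n$ is minimax optimal under these assumptions. Faster rates may be possible under the stronger assumption that efficient units are abundant at every input level.

## 4. Multiplicative Boundary Model

Fang et al. (2020) also proposed the model $\log g=m_0+\sum_l m_l(x_l)$, which extends the Cobb–Douglas function. When the efficiency quantile is constant, it can be treated in the same way as the additive model. Here the two models differ completely. The function $\log g$ now has finite rank, so it can be absorbed into $\eta$, and the rank restriction says nothing about the shape.

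The multiplicative model is a limit of the power models $g=S^a$, with $S$ additive, as $|a|\to\infty$. These include the constant elasticity of substitution functions on boxes of positive inputs. Identification holds for every finite $a\ne0$, even if $a$ is unknown.

**Theorem 5.** *Let $d\ge3$, $g=S^a$ and $\tilde g=\tilde S^{\tilde a}$, where $a\tilde a\ne0$. Suppose $S$ and $\tilde S$ are positive additive functions with continuously differentiable components, and each $S_l'$ is nowhere zero. Then $\log\tilde g-\log g$ has finite rank if and only if $\tilde a=a$ and $\tilde g=cg$ for a constant $c$.*

## 5. Conclusion

For smooth additive boundaries with positive slopes and at least three inputs, a constant efficiency quantile can be replaced by one whose logarithm has finite rank, without losing identification of the shape. In Models I and II the shape is estimable at the univariate rate. In Model II, variation in efficiency also reveals the location.

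These results rely on the boundary being additive, or a power of an additive function in Theorem 5. The constant in Theorem 2 comes from a compactness argument and is not explicit. The estimator takes the smoothness class as known, and Step 1 is a nonconvex search for which we claim no efficient algorithm. We have not studied finite-sample performance, and we do not claim that $\gamma\ge k$ is necessary.

## Supplementary Materials

### S.1. Proofs of Theorems 1 and 5

Write a point of a $d$-dimensional box as $(z,w)$, where $w$ is the last coordinate. A *grid* is a set $A=A_1\times\dots\times A_{d-1}$ of values of $z$ with $|A_j|=r+1$. The first lemma adapts the annihilation argument of the slice rank method (Tao 2016).

**Lemma 1.** *Let $\Phi$ be an $L_2$ limit of functions of rank at most $r$. For almost every grid $A$, the functions $\Phi(z,\cdot)$, $z\in A$, are linearly dependent in $L_2$.*

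*Proof.* First let $\Phi$ be a sum of $r$ terms $a(\mathbf x_J)b(\mathbf x_{J^c})$, labeled so that $d\notin J$. Choose nonzero vectors $\lambda^{(j)}\in\mathbb R^{A_j}$ successively for $j=1,\dots,d-1$. At stage $j$, require $\bigotimes_{i\in J}\lambda^{(i)}$ to annihilate $a$ for each term with $\max J=j$. This imposes at most $r$ linear conditions on $r+1$ unknowns. The nonzero array $\lambda=\bigotimes_j\lambda^{(j)}$ then satisfies $\sum_{z\in A}\lambda_z\Phi(z,\cdot)=0$.

If $\Phi_n\to\Phi$ in $L_2$, then along a subsequence $\Phi_n(z,\cdot)\to\Phi(z,\cdot)$ in $L_2$ for almost every $z$. For almost every grid, the vanishing of the Gram determinant therefore passes to the limit. ∎

**Lemma 2.** *Let $g,\tilde g$ be as in Theorem 1, and let $\kappa\neq0$. Suppose $\kappa\log\tilde g-\log g$ is an $L_2$ limit of functions of rank at most $r$. If $d\ge3$, then $\kappa=1$ and $\tilde g=cg$. If $d=2$, then $\tilde g=cg$ or (3) holds.*

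*Proof.* Use $g_l(x_l)+g_0/d$ as the $l$th coordinate. This preserves rank and $L_2$ convergence, and gives

$$g=u(z)+w,\qquad \tilde g=\tilde u(z)+\psi(w),$$

where $u(z)=\sum_jz_j$ and $\tilde u$ is additive. Call a grid *good* if the conclusion of Lemma 1 holds for it and $u$ is injective on it. Almost every grid is good, so every open box contains a good grid.

For a good grid, the linear relation holds for all $w$ by continuity. Differentiating it gives

$$\kappa\,\psi'(w)\,\tilde H(\psi(w))=H(w), \tag{6}$$

where

$$H(w)=\sum_{z\in A}\frac{\lambda_z}{u(z)+w},\qquad \tilde H(y)=\sum_{z\in A}\frac{\lambda_z}{\tilde u(z)+y}.$$

The rational function $H$ has a pole at $-u(z)$ whenever $\lambda_z\ne0$. In particular $H\not\equiv0$, and hence $\tilde H\not\equiv0$.

*The function $\psi$ is algebraic.* Take two good grids on which $u$ has disjoint ranges. By (6), the rational function

$$H_1(w)\tilde H_2(y)-H_2(w)\tilde H_1(y)$$

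vanishes on the graph of $\psi$. It is not identically zero, because $H_1$ and $H_2$ have disjoint poles and so are linearly independent. Thus every interval contains a subinterval $I$ on which $P(w,\psi(w))=0$, for some irreducible factor $P\in\mathbb C[w,y]$ of its numerator.

Let $\Omega$ be the finite set of $w$ at which the leading coefficient or the discriminant of $P(w,\cdot)$ vanishes, and shrink $I$ to avoid $\Omega$. Outside $\Omega$, the roots of $P(w,\cdot)$ are distinct and locally holomorphic. By irreducibility, these branches are analytic continuations of one another (Ahlfors 1979, chap. 8). On $I$, $\psi$ is one of them. Hence (6), with denominators cleared, holds for every branch and every good grid.

*The function $\psi$ is rational.* Fix $z_0$ with $-u(z_0)\notin\Omega$, and let $\psi^*$ be any branch near $-u(z_0)$. Suppose that $\psi^*(-u(z_0))\ne-\tilde u(z_0)$. For a good grid close enough to $z_0$, the left side of (6), with $\psi^*$ in place of $\psi$, is holomorphic on a disk containing all the points $-u(z)$, $z\in A$. The right side has a pole in that disk, which is a contradiction.

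So every root of $P(-u(z_0),\cdot)$ equals $-\tilde u(z_0)$. The roots are distinct, so $P$ has degree one in $y$. Therefore $\psi$ agrees on $I$ with a rational function $\Psi$, and $\tilde u(z)=-\Psi(-u(z))$ for all $z$ by continuity. This identity determines $\Psi$ independently of $I$. Hence $\psi=\Psi$ on a dense set, and so everywhere. We obtain

$$\tilde g=\Psi(w)-\Psi(-u(z)).$$

*The case $d\ge3$.* Since $\tilde u$ is additive, differentiating $\Psi(-u(z))$ in $z_1$ and $z_2$ gives $\Psi''=0$. Thus $\tilde g=cg$, and (6) reduces to $\kappa H=H$.

*The case $d=2$.* Here $u(z)=z$, and $\Psi$ is nonconstant because $\tilde g>0$. Suppose its degree is at least two. For all but finitely many $z_0$, the roots of $\Psi(w)=\Psi(-z_0)$ are finite and simple, and one of them is $w_0\ne-z_0$. For a good grid close to $z_0$, the values $\Psi(-z)$ are distinct. The left side of (6) is

$$\kappa\sum_{z\in A}\frac{\lambda_z\Psi'(w)}{\Psi(w)-\Psi(-z)},$$

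which then has a pole near $w_0$, whereas $H$ has none there. So $\Psi$ has degree one. Being real on an interval, it equals $cw$ or $c/(t-w)$, plus a constant, with $c$ and $t$ real. ∎

Lemma 2 with $\kappa=1$ gives necessity in Theorem 1. Sufficiency is immediate, using the product form in (3). For Theorem 5, reflect coordinates so that all $S_l'$ are positive, and apply Lemma 2 to $S$ and $\tilde S$ with $\kappa=\tilde a/a$. ∎

### S.2. Proof of Theorem 2

**Lemma 3.** *Let $d\ge3$ and $s\in\mathcal S$. There are no sequences $\delta_n\in\mathcal A$ and $\zeta_n\in\mathcal R_r$ with $\|\delta_n\|=1$ and $\|\delta_n/s-\zeta_n\|\to0$.*

*Proof.* Suppose there are. We pass to subsequences freely, and may assume that the centered components $\delta_{nl}$ converge weakly to limits $\delta_l$.

*The convergence is strong.* For almost every $a$, we may assume that $(\delta_n/s-\zeta_n)(a,\cdot)\to0$ in $L_2$. By Fatou's lemma, we can choose $r+2$ distinct such points $a_i$ at which the values $\delta_{n1}(a_i)$ converge along a subsequence.

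Choose a unit vector $\mathbf c_n\in\mathbb R^{r+2}$ orthogonal to $(1,\dots,1)$ and to the $r$ vectors $(\sigma_{nj1}(a_i))_i$ from the representation of $\zeta_n$. We may assume $\mathbf c_n\to\mathbf c$. Let $E_l$ denote integration over $x_l$, and put $\Pi=\prod_{l\ge2}(\mathrm{Id}-E_l)$. Then $\Pi\sum_ic_{ni}\zeta_n(a_i,\cdot)=0$.

With $G=\sum_ic_i/s(a_i,\cdot)$, it follows that $\Pi(G\sum_{l\ge2}\delta_{nl})$ converges in norm. Its limit must be its weak limit. So the weakly null sequences $e_{nl}=\delta_{nl}-\delta_l$ satisfy

$$\Big\|\sum_{l\ge2}\Pi(Ge_{nl})\Big\|\to0 .$$

Put $G_l=\prod_{j\ge2,\,j\ne l}(\mathrm{Id}-E_j)G$. Then $\Pi(Ge_{nl})=G_le_{nl}-E_l(G_le_{nl})$. Integral operators with continuous kernels are compact. Hence $\|E_l(G_le_{nl})\|\to0$, and $\int G_lG_je_{nl}e_{nj}\to0$ for $j\ne l$. Therefore

$$\sum_{l\ge2}\int_0^1 e_{nl}^2\,\omega_l\to0,\qquad\text{where } \omega_l(x_l)=\int G_l^2\prod_{j\ge2,\,j\ne l}dx_j .$$

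Each $\omega_l$ is continuous. If $\omega_l(x_l)=0$, then $G_l$ vanishes identically in the remaining $d-2\ge1$ variables. Differentiating once in each of them shows that $\sum_ic_i\{s_1(a_i)+y\}^{1-d}=0$ for all $y$ in an interval. This is impossible, because the $s_1(a_i)$ are distinct and $\mathbf c\ne0$.

So $\min\omega_l>0$, and $\|e_{nl}\|\to0$ for $l\ge2$. Exchanging the first two inputs gives the same for $l=1$. Thus $\delta=\sum_l\delta_l$ has norm one, and $\delta/s$ is an $L_2$ limit of functions of rank at most $r+d$.

*The limit is zero.* Use the coordinates of Lemma 2, so that $s=u(z)+w$ and $\delta=h(z)+\psi(w)$. By Lemma 1, with $r+d$ in place of $r$, every good grid satisfies

$$\sum_{z\in A}\lambda_z\,\frac{h(z)+\psi(w)}{u(z)+w}=0\quad\text{for almost every }w. \tag{7}$$

Since $H\not\equiv0$, $\psi$ equals a rational function $\Psi$ almost everywhere. By symmetry the same holds for every component of $\delta$, and we use these rational versions.

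Now (7) is an identity between rational functions of $w$. Take a good grid in any box on which $-u$ avoids the poles of $\Psi$. The residue at $w=-u(z)$, for a point with $\lambda_z\ne0$, gives $h(z)=-\Psi(-u(z))$. Such points are dense, so this holds identically. Additivity of $h$ gives $\Psi''=0$, and hence $\delta=cs$. Since $\int\delta=0$ and $\int s=1$, we get $\delta=0$, a contradiction. ∎

The set $\mathcal S$ is compact in $C^1$, and $\mathcal R_r$ is closed under scalar multiplication. If (5) fails, there are $s_n\to s$ in $\mathcal S$ and $\|\delta_n\|=1$ with $\|\delta_n/s_n-\zeta_n\|\to0$. Since $1/s_n\to1/s$ uniformly, this contradicts Lemma 3.

If (4) fails, there are $s_n\ne\tilde s_n$ with

$$\|\log\tilde s_n-\log s_n-\zeta_n\|=o(\|\tilde s_n-s_n\|).$$

We may assume $s_n\to s$ and $\tilde s_n\to\tilde s$ in $\mathcal S$. Lemma 2 and $\int s=\int\tilde s=1$ give $\tilde s=s$. By the mean value theorem, $\log\tilde s_n-\log s_n=(\tilde s_n-s_n)/s_n^*$, where $s_n^*\to s$ uniformly. Dividing by $\|\tilde s_n-s_n\|$ again contradicts Lemma 3. ∎

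### S.3. Proof of Theorem 3

All constants and probability bounds below are uniform over A1–A4. We use two standard properties of piecewise polynomials. First, $\dim V_j(M)\le CM^j$ and

$$\|v\|_\infty\le CM^{j/2}\|v\|\qquad(v\in V_j(M)). \tag{8}$$

This holds because the orthogonal ANOVA components of $v$ are piecewise polynomials in at most $j$ variables. Second, for $t\le p$, a sum of $j$-variate functions with bounded Hölder norms of order $t$ is uniformly within $CM^{-t}$ of $V_j(M)$. If $t\ge j$, taking $M^j\asymp n^{1/3}$ shows that such a sum $f$ satisfies

$$\|f\|\le Cn^{-1/3}\ \Longrightarrow\ \|f\|_\infty\le C'n^{-1/6}. \tag{9}$$

*The pilot.* The uniform metric entropy of a $j$-variate Hölder ball of order $t$ is $O(\epsilon^{-j/t})$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Hence $\log|\mathcal F_n|\le Cn\epsilon_n^2$.

For $f\in\mathcal F_n$, put $D_f=\rho_\tau(Z-f(\mathbf X))-\rho_\tau(Z-\ell(\mathbf X))$. Then $|D_f|\le|f-\ell|(\mathbf X)\le C$. By A1 and A2,

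$$ED_f=E\int_0^{(f-\ell)(\mathbf X)}\{F(t\mid\mathbf X)-\tau\}\,dt\asymp\|f-\ell\|^2 .$$

Bernstein's inequality and a union bound show that, with probability tending to one, the sample mean of every $D_f$ is within $ED_f/2+C\epsilon_n^2$ of $ED_f$. Comparing $\tilde\ell$ with the net point nearest to $\ell$ gives $\|\tilde\ell-\ell\|\le C\epsilon_n$. From now on we condition on $I_1$ and assume this bound.

Write $\nu=\mu+\eta$ and $\tilde\nu=\tilde\mu+\tilde\eta$. Since $\nu-\tilde\nu\in\mathcal R_2$, inequality (4) yields

$$\|\tilde s-s\|+\|\tilde\nu-\nu\|\le C\epsilon_n .$$

In Model II we must also separate $\mu$ from $\eta$. If $\xi_l$ has variance at least $1/L$, put $\sigma_l=e^{\xi_l}$, $\bar\sigma_l=\int\sigma_l$ and

$$\chi_l=1-\bar\sigma_l(\sigma_l-\bar\sigma_l)/\|\sigma_l-\bar\sigma_l\|^2.$$

This function is uniformly bounded, with $\int\chi_l=1$ and $\int\chi_le^{\xi_l}=0$. Define $\tilde\chi_j$ in the same way from $\tilde\xi_j$, for some $j\ne l$. Then $\mu-\tilde\mu=\int\chi_l\tilde\chi_j(\nu-\tilde\nu)$. Thus $|\tilde\mu-\mu|\le C\epsilon_n$, and consequently $\|\tilde\xi-\xi\|\le C\epsilon_n$.

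Since $\epsilon_n\le n^{-1/3}$, (9) bounds the uniform norms of $s-\tilde s$, of $\nu-\tilde\nu$ in Model I, and of $\xi-\tilde\xi$ in Model II, by $Cn^{-1/6}$. In both models, $e=\ell-\tilde\ell$ therefore satisfies

$$\|e\|\le C\epsilon_n,\qquad \|e\|_\infty\le Cn^{-1/6}.$$

*The space $V$.* Let $v=\delta/\tilde s+\zeta\in V$. Since $W\subset\mathcal R_d$, inequality (5) gives $\|\delta\|+\|\zeta\|\le C\|v\|$.

In Model II, write $\zeta=m+e^{\tilde\xi}h$, and take two indices $j\ne l$ for which $\tilde\chi_j$ and $\tilde\chi_l$ are defined. Each product $e^{\tilde\xi}h_i(x_i)$ is annihilated by at least one of them, so $m=\int\tilde\chi_j\tilde\chi_l\zeta$. Hence $|m|+\|h\|\le C\|v\|$.

Thus $\delta[\cdot]$ and $m[\cdot]$ are well-defined linear maps with bounded norms. By (8), $\|v\|_\infty\le Cn^{1/4}\|v\|$ on $V$, which means that $|\mathbf B(\mathbf x)|\le Cn^{1/4}$ for all $\mathbf x$.

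Taylor expansion gives

$$\log s-\log\tilde s=(s-\tilde s)/\tilde s+O\{(s-\tilde s)^2\}$$

and, in Model II,

$$\nu-\tilde\nu=\mu-\tilde\mu-e^{\tilde\xi}(\xi-\tilde\xi)+O\{(\xi-\tilde\xi)^2\}.$$

The remainders have $L_2$ norm at most $C\epsilon_nn^{-1/6}$. Approximation from $V_1$ and $V_k$ costs at most $Cn^{-\alpha/2}\le C\epsilon_nn^{-1/6}$, because $\alpha\ge1$. So there is $v^*=\mathbf B^T\theta$, with $|\theta|\le C\epsilon_n$, such that

$$\|e-v^*\|+\|\delta[v^*]-(s-\tilde s)\|\le C\epsilon_nn^{-1/6}, \tag{10}$$

and with $m[v^*]=\mu-\tilde\mu$ in Model II.

*The Newton step.* The matrix $\Gamma=\int\mathbf B\mathbf B^Tf(0\mid\mathbf x)f_X(\mathbf x)\,d\mathbf x$ has eigenvalues in $[L^{-2},L^2]$. By A2, $\|E\hat\Gamma-\Gamma\|_{\rm op}\le C(b+\|e\|_\infty)\le Cn^{-1/6}$.

We apply the matrix Bernstein inequality (Tropp 2012, Theorem 1.4). For independent centered symmetric $K\times K$ matrices $M_i$ with $\|M_i\|_{\rm op}\le a$ and $\|\sum_i EM_i^2\|_{\rm op}\le a$, it states that

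$$\Pr\Big(\Big\|\sum_iM_i\Big\|_{\rm op}\ge t\Big)\le2K\exp\{-t^2/(2a+2at/3)\}.$$

For the centered summands of $\hat\Gamma$, we may take $a=Cn^{1/2}/(nb)=Cn^{-1/3}$ and $K\le Cn^{1/2}$. Hence, with probability tending to one,

$$\|\hat\Gamma-\Gamma\|_{\rm op}\le Cn^{-1/6}\sqrt{\log n}.$$

We now condition on $I_2$ as well and assume this bound.

By A2, $\tau-F(-e\mid\mathbf x)=f(0\mid\mathbf x)e+O(e^2)$. Bessel's inequality and (10) then give $|E\mathbf T-\Gamma\theta|\le C\epsilon_nn^{-1/6}$. Consequently, in Euclidean norm,

$$\hat\theta-\theta=\hat\Gamma^{-1}(\mathbf T-E\mathbf T)+O(\Delta_n),\qquad \Delta_n=\epsilon_nn^{-1/6}\sqrt{\log n}\le\sqrt{\log n/n}. \tag{11}$$

For a fixed vector with $|\mathbf a|\le C$, the variable $\mathbf a^T\mathbf T$ is an average of independent terms with variance at most $C$ and absolute value at most $Cn^{1/4}$. Bernstein's inequality gives

$$\Pr\{|\mathbf a^T(\mathbf T-E\mathbf T)|>C\sqrt{\log n/n}\}\le n^{-2}. \tag{12}$$

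*The shape.* Let $\phi$ range over the $N(p+1)$ orthonormal local Legendre polynomials used in Step 3. Each functional $v\mapsto\int\delta_l[v]\phi$ has bounded norm. By (10)–(12), with probability tending to one,

$$\max_{l,\phi}\Big|\int(\check s_l-s_l)\phi\Big|\le C\sqrt{\log n/n}.$$

At most $p+1$ of the functions $\phi$ are nonzero at any point, and each is bounded by $C\sqrt N$. Therefore

$$\|\bar s_l-s_l\|_\infty\le C\{\sqrt{N\log n/n}+N^{-\beta}\}\le C\varphi_n.$$

Passing to the nearest member of a set containing $s$ at most doubles the error of $1+\sum_l\bar s_l$. This proves (a).

*The location.* In Model I,

$$|\hat g_0/g_0-1|\le C\|\hat s-s\|_\infty+1-\max_iR_i.$$

By A5, $\Pr(\max_iR_i\le1-\varphi_n)\le\exp(-n\varphi_n^2/L)\to0$. This proves (b).

In Model II, (11) gives

$$\log\hat g_0-\mu=\mathbf a^T(\mathbf T-E\mathbf T)+O(\Delta_n),\qquad \mathbf a=\hat\Gamma^{-1}\mathbf q,$$

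so (12) and part (a) prove (c).

If $\gamma>1$, then $\alpha>1$ and $\Delta_n=o(n^{-1/2})$. Since $m[1]=1$, we have $1\le|\mathbf q|\le C$, and so $E\{\mathbf a^T\mathbf B(\mathbf X)\}^2\asymp1$. The terms averaged in $\mathbf a^T\mathbf T$ are $O(n^{1/4})$, and their variance is

$$\tau(1-\tau)E\{\mathbf a^T\mathbf B(\mathbf X)\}^2+O(n^{-1/6}).$$

Lindeberg's theorem therefore applies conditionally on $I_1$ and $I_2$. Finally, $n_3\hat\sigma^2$ is conditionally unbiased for the leading term of this variance, and has variance $O(n^{-1/2})$. Slutsky's lemma completes the proof. ∎

### S.4. Proof of Theorem 4

Let $\mathbf X$ be uniform and $g_0=1$. Fix a positive shape $s^0$ whose components are smooth, with positive first and negative second derivatives. Take $\eta=-2$ in Model I and $\eta=-2e^{x_1+x_2}$ in Model II.

Put $c_0=\min(\tau,1-\tau)$. Give $Z^0=\log Y-\log s^0(\mathbf X)-\eta(\mathbf X)$ a conditional distribution function with $F_0(t\mid\mathbf x)=\tau+c_0t$ for $|t|\le1/2$. Place the remaining lower mass at $-1$. Place the remaining upper mass at $1$ if $x_1\ge1/2$, and at $-\eta(\mathbf x)$, which means $R=1$, if $x_1<1/2$.

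Let $\phi\ne0$ be smooth, supported in $(0,1)$, with integral zero. For integers $N/2\le j<N$ and a small constant $a>0$, put

$$s^j=s^0+aN^{-\beta}\phi(Nx_1-j),\qquad D_j=\log(s^j/s^0).$$

Since $\beta\ge2$, these shapes are concave, and they belong to $\mathcal S$ when $L$ is large.

Let $\chi$ be smooth, supported in $(-1/2,1/2)$, and equal to one on $[-1/4,1/4]$. Under hypothesis $j$, give $Z^0$ the distribution function

$$F_j(t\mid\mathbf x)=F_0(t\mid\mathbf x)-c_0D_j(\mathbf x)\chi(t).$$

For large $n$ this is a distribution function with $\tau$-quantile $D_j(\mathbf x)$. It therefore corresponds to the boundary $s^j$ with the same $\eta$. Nothing changes on $\{x_1<1/2\}$, and elsewhere $\log R\le-1+o(1)$. So A1–A5 hold for large $L$.

The Kullback–Leibler divergence of each sample law from the law generated by $F_0$ is at most

$$Cn\|D_j\|^2\le Ca^2nN^{-2\beta-1}\le Ca^2\log n.$$

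There are $\lfloor N/2\rfloor$ hypotheses, with $\log N\asymp\log n$, and their pairwise uniform distance is $a\|\phi\|_\infty N^{-\beta}\asymp\varphi_n$. For small $a$, Fano's inequality shows that every test among them has maximal error probability at least $1/2$ for large $n$. Since $g=s$ under each hypothesis, both assertions follow. ∎
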